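# A short proof of resilient distributed optimization under mobile malicious attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns the modified Local Filtering dynamics of Wang, Liu, Ishii and Johansson, in which $n$ nodes hold scalar convex costs with bounded subgradients and at most $F$ malicious adversaries move according to Buhrman's model. We prove their consensus and safety theorems from one counting lemma and two one-step inequalities. With vanishing step-sizes and weights bounded away from zero, the regular nodes reach consensus if every node has at least $\lfloor n/2\rfloor+F$ in-neighbors. This condition covers both the complete and the non-complete graphs treated originally. If the step-sizes are also not summable and the sets of local minimizers are nonempty and compact, the regular values approach the convex hull of these sets. For this second conclusion, $2F$ in-neighbors per node suffice.

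**Keywords:** Resilient distributed optimization, mobile adversaries, approximate agreement, trimmed averages.

## 1. INTRODUCTION

In consensus-based optimization, each agent alternates between averaging the estimates of its neighbors and descending along its own cost. One falsified estimate can mislead such a network, and a standard defense is to discard extreme values before averaging. When the attackers move, an agent must also be prepared to discard its own value. Wang et al. (2023) proposed an algorithm of this kind. They stated consensus theorems for complete and for dense non-complete graphs, and a safety theorem for both classes. Our purpose is to give a short and complete proof of these results. We first review the existing arguments and the ideas that we borrow.

*Resilient Consensus:* Trimmed averaging goes back to Dolev et al. (1986). The version of Wang et al. (2023) available to us contains no proofs, and for consensus it refers to the approach of Wang et al. (2022). That approach introduces sets of nodes above and below shrinking thresholds and shows, by cases, that one of the two sets loses all its regular nodes. Non-complete graphs need a further case analysis and a lemma that restates the degree condition in terms of subgraphs.

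We use instead the classical observation that averages contract when the ranges being averaged have a point in common (Abraham et al., 2004; see Vaidya and Tseng (2026) for a recent use). Our common point is the median of the whole network. The closest argument we know is Claim 2 of Zhang and Tseng (2024), for an untrimmed midpoint rule under crash faults. The threshold $\lfloor n/2\rfloor+F$ is not new either: to our recollection, it appears for static adversaries in LeBlanc and Koutsoukos (2012).

*Resilient Distributed Optimization:* Sundaram and Gharesifard (2019) introduced the Local Filtering (LF) dynamics for static adversaries. The proof of their safety result, Theorem 7.1, starts from their consensus theorems. For a multi-dimensional algorithm, Kuwaranancharoen et al. (2020) proved containment directly, by dividing the space into three regions and showing first invariance of a ball and then attraction to it. Our safety proof is a one-sided scalar form of their idea, in which a single inequality gives both invariance and attraction.

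The contribution of this note has three parts, all for scalar convex costs with bounded subgradients under Buhrman's model. First, one count replaces the threshold sets, the case analyses and the separate treatment of the two graph classes. Second, safety is obtained without consensus and without square-summable step-sizes. Third, the in-degree $n/2+2F+1$ required by Wang et al. (2023) for non-complete graphs is lowered to $\lfloor n/2\rfloor+F$, which is the best possible in-degree bound for this algorithm. The proofs rely on no result from the works above.

Section 2 describes the model. Section 3 contains the algorithm, the theorems and their proofs. Section 4 shows by examples that the conditions for consensus are tight, and Section 5 concludes.

## 2. PROBLEM FORMULATION

### 2.1 General notations

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $\mathcal V=\{1,\dots,n\}$, without self-loops. Node $i$ receives values from its set of in-neighbors $\mathcal N_i^-$. Values held by different nodes are counted separately even when they are equal.

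### 2.2 Distributed optimization and consensus

Node $i$ has a convex cost $f_i:\mathbb R\to\mathbb R$ and an estimate $x_i(k)\in\mathbb R$ at round $k=0,1,\dots$. Throughout, all subgradients of all $f_i$ are bounded in absolute value by $L$, and the step-sizes $\alpha_k$ are nonnegative. Whenever safety is discussed, each $f_i$ is assumed to have a nonempty compact set of minimizers $\mathcal M_i$, and we put
$$\underline M=\min\bigcup_{i\in\mathcal V}\mathcal M_i,\qquad \overline M=\max\bigcup_{i\in\mathcal V}\mathcal M_i .$$

### 2.3 Mobile malicious model

We use the $F$-total malicious version of the model of Buhrman et al. (1995), as formulated by Wang et al. (2023). At most $F$ nodes are occupied at any time. An adversary may overwrite the value of its host, but not the cost function. The host then sends this same value to all its out-neighbors. Adversaries move only at the sending step, and a node that has just been left collects and updates correctly in that same round.

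Let $\mathcal R(k)$ be the set of regular nodes of round $k$, namely those that perform its update correctly. Put $\mathcal H(k+1)=\mathcal R(k)$, and let $\mathcal H(0)$ be the set of initially unoccupied nodes. Thus $\mathcal H(k)$ is the set of nodes whose value $x_i(k)$ is uncorrupted. We need only two properties of the model.

- **P1** At most $F$ nodes lie outside $\mathcal H(k)$.
- **P2** Each $i\in\mathcal H(k+1)$ computes $x_i(k+1)$ by applying the algorithm to the values $x_j(k)$, $j\in\{i\}\cup\mathcal N_i^-$.

### 2.4 Resilient optimization

Define
$$\overline x(k)=\max_{i\in\mathcal H(k)}x_i(k),\qquad \underline x(k)=\min_{i\in\mathcal H(k)}x_i(k),\qquad V(k)=\overline x(k)-\underline x(k).$$

**Definition 1.** The following conditions are required for all initial values and all behaviors of the adversaries.

1) (Consensus) $V(k)\to0$ as $k\to\infty$.
2) (Safety) $\limsup_{k\to\infty}\overline x(k)\le\overline M$ and $\liminf_{k\to\infty}\underline x(k)\ge\underline M$.

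A node that has just been cured belongs to $\mathcal R(k)$ while $x_i(k)$ is still an arbitrary number chosen by the adversary. Statements about regular nodes must therefore refer to the values that these nodes compute. Definition 1 covers all such values, including the first one computed by a cured node.

## 3. ANALYSIS OF THE MODIFIED LF DYNAMICS

**Algorithm 1** (Wang et al., 2023). In round $k$, a regular node $i$ proceeds as follows.

1. (Send) It broadcasts $x_i(k)$.
2. (Collect) It forms the list of values $x_j(k)$, $j\in\{i\}\cup\mathcal N_i^-$.
3. (Update) It deletes the $F$ largest and the $F$ smallest entries, breaking ties arbitrarily. With $\mathcal M_i^+(k)$ denoting the indices that remain, it sets
$$y_i(k)=\sum_{j\in\mathcal M_i^+(k)}\hat a_{ij}(k)\,x_j(k),\qquad x_i(k+1)=y_i(k)-\alpha_k d_i(k).\tag{1}$$

Here $d_i(k)$ is any subgradient of $f_i$ at $y_i(k)$. The weights sum to one and are all at least a constant $\gamma\in(0,1]$.

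The update is defined exactly when the list has at least $2F+1$ entries, that is, when $|\mathcal N_i^-|\ge 2F$. For consensus we assume
$$|\mathcal N_i^-|\ \ge\ \lfloor n/2\rfloor+F\qquad\text{for all } i\in\mathcal V.\tag{2}$$
Since $|\mathcal N_i^-|\le n-1$, condition (2) forces $n\ge2F+1$, and hence $|\mathcal N_i^-|\ge2F$. For a complete graph, (2) is equivalent to $n\ge 2F+1$.

### 3.1 Location of the retained values

Let $\mu(k)$ be the $\lceil n/2\rceil$-th smallest of all the values $x_1(k),\dots,x_n(k)$, corrupted ones included. At least $\lceil n/2\rceil$ of these values are $\le\mu(k)$, and at least $\lceil n/2\rceil$ are $\ge\mu(k)$.

**Lemma 1.** *Let $i\in\mathcal H(k+1)$ satisfy $|\mathcal N_i^-|\ge2F$, and let $\ell$ and $h$ be the smallest and the largest value that it retains in round $k$.*

*(a) We have $\underline x(k)\le\ell\le h\le\overline x(k)$.*

*(b) Under (2), we have $\ell\le\mu(k)\le h$.*

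*Proof.* The value $\ell$ is the $(F+1)$-th smallest entry in the list of node $i$.

(a) By P1, at most $F$ entries are smaller than $\underline x(k)$. Hence $\ell\ge\underline x(k)$.

(b) By (2), the list contains all but at most $\lceil n/2\rceil-F-1$ of the $n$ values. It therefore contains at least $F+1$ values that are $\le\mu(k)$. Hence $\ell\le\mu(k)$.

The bounds on $h$ follow by symmetry. ∎

### 3.2 Convergence result for complete and non-complete graphs

**Theorem 1.** *Suppose that the regular nodes run Algorithm 1 under the model of Section 2. If (2) holds and $\alpha_k\to0$, then the consensus condition is satisfied.*

*Proof.* Let $i\in\mathcal H(k+1)$. The average $y_i(k)$ gives weight at least $\gamma$ to $\ell$, and all its terms are at most $h$. Thus $y_i(k)\le\gamma\ell+(1-\gamma)h$, and likewise $y_i(k)\ge\gamma h+(1-\gamma)\ell$. By Lemma 1,
$$\gamma\mu(k)+(1-\gamma)\underline x(k)\ \le\ y_i(k)\ \le\ \gamma\mu(k)+(1-\gamma)\overline x(k).$$
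These bounds do not depend on $i$, and the subgradient step moves each value by at most $L\alpha_k$. Therefore
$$V(k+1)\le(1-\gamma)V(k)+2L\alpha_k.\tag{3}$$
Fix $\varepsilon>0$. For all large $k$ we have $2L\alpha_k\le\gamma\varepsilon$, so that $V(k+1)-\varepsilon\le(1-\gamma)(V(k)-\varepsilon)$. Iterating gives $\limsup_k V(k)\le\varepsilon$. Since $\varepsilon$ is arbitrary, $V(k)\to0$. ∎

For comparison, the threshold-set argument of Wang et al. (2022) gives the contraction factor $1-\gamma/2$ for the dynamics without subgradients. The factor in (3) is $1-\gamma$.

### 3.3 Asymptotic safety result

**Theorem 2.** *Suppose that the regular nodes run Algorithm 1 under the model of Section 2, and that every $\mathcal M_i$ is nonempty and compact. If $|\mathcal N_i^-|\ge2F$ for all $i$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then the safety condition is satisfied.*

*Proof.* Fix $\varepsilon>0$ and put $c=\overline M+\varepsilon$. Since $c$ lies strictly to the right of every minimizer, each $f_i$ has a positive subgradient $s_i$ at $c$. Let $\delta=\min_i s_i>0$, and choose $K$ such that $L\alpha_k\le\varepsilon$ for all $k\ge K$.

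Let $k\ge K$ and $i\in\mathcal H(k+1)$. If $y_i(k)\le c$, then $x_i(k+1)\le c+\varepsilon$. If $y_i(k)>c$, then $d_i(k)\ge\delta$ by monotonicity of subgradients, while $y_i(k)\le\overline x(k)$ by Lemma 1(a). Hence
$$\overline x(k+1)\le\max\{\,c+\varepsilon,\ \overline x(k)-\delta\alpha_k\,\}.\tag{4}$$
Since $\alpha_k\ge0$, induction gives
$$\overline x(k)\le\max\Big\{\,c+\varepsilon,\ \ \overline x(K)-\delta\sum_{t=K}^{k-1}\alpha_t\Big\},\qquad k\ge K.$$
The second term tends to $-\infty$, so $\overline x(k)\le\overline M+2\varepsilon$ for all large $k$. This proves the upper bound. The lower bound follows by replacing every value $x$ with $-x$ and every cost $f_i(x)$ with $f_i(-x)$. ∎

We can now read off Theorems 1–3 of Wang et al. (2023), as parts (i)–(iii) below.

**Corollary 1.** *Consider Algorithm 1 under the model of Section 2.*

*(i) If $\mathcal G$ is complete and $\alpha_k\to0$, then the algorithm achieves consensus if and only if $n\ge2F+1$.*

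*(ii) If $n\ge4F+4$, $|\mathcal N_i^-|\ge2F+1+n/2$ for all $i$, and $\alpha_k\to0$, then the algorithm achieves consensus.*

*(iii) Suppose that $\mathcal G$ is complete with $n\ge2F+1$, or satisfies the graph conditions of (ii). If every $\mathcal M_i$ is nonempty and compact, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then both consensus and safety hold.*

*Proof.* Both graph classes satisfy (2), and $\sum_k\alpha_k^2<\infty$ implies $\alpha_k\to0$. Theorems 1 and 2 thus give (ii), (iii) and sufficiency in (i). If $n\le2F$, then Step 3 deletes every entry, and no update can be made. ∎

Necessity in (i) is meant in the same sense as in Wang et al. (2022): the algorithm has nothing left to average. The first example below shows that no deterministic modification can restore both conditions of Definition 1.

## 4. EXAMPLES

Both examples are standard two-group constructions (compare LeBlanc et al., 2013) and are not needed for the proofs above. Partition $\mathcal V$ into $\mathcal V_0$ and $\mathcal V_1$. For $i\in\mathcal V_\theta$, let
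$$f_i(x)=\sqrt{1+(x-\theta)^2},\qquad x_i(0)=\theta .$$
These costs are smooth and convex with $L=1$, and every node starts at its unique minimizer.

*Complete Graph:* Let $2\le n\le2F$, and take both groups nonempty and of size at most $F$. Consider any deterministic broadcast algorithm that guarantees safety, in which a node acts on its own data and the messages it receives. Run it without any attack.

The nodes of $\mathcal V_0$ cannot distinguish this run from one in which all $n$ costs are minimized at $0$ and adversaries stay on $\mathcal V_1$, sending the same messages. Safety in the latter run forces the values in $\mathcal V_0$ to tend to $0$. By symmetry, the values in $\mathcal V_1$ tend to $1$. Consensus therefore fails.

*Non-complete Graph:* Let $n\ge2F+2$, and take groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let each node receive from the rest of its own group and from exactly $F$ nodes of the other group. The minimum in-degree is $\lfloor n/2\rfloor+F-1$.

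Run Algorithm 1 without any attack. The list of a node in $\mathcal V_\theta$ consists of at least $F+1$ copies of $\theta$ and exactly $F$ copies of $1-\theta$, and the latter are all deleted. Hence $y_i(k)=\theta$ and $d_i(k)=0$ in every round, and $V(k)=1$ for all $k$. The bound in (2) thus cannot be lowered by one.

## 5. CONCLUSION

We have derived the consensus and safety theorems for the modified LF dynamics from the location of the retained values. These values stay within the uncorrupted range, which leads to the safety inequality (4). Under condition (2) they also bracket the network median, which leads to the contraction (3). Condition (2) is optimal among bounds on the minimum in-degree, but we do not claim that it is necessary for an individual graph. Sparser graphs, other mobility models and vector-valued costs are not treated here.
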